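# A worst-case all-or-nothing threshold for multi-task additive models with shared transfer functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive model with shared transfer functions describes each task by selecting and scaling one of $L$ common functions for each of $p$ covariates. Sharing is meant to help when the number $n$ of observations per task is small. We determine how small $n$ can be in the worst case, for independent uniform covariates and polynomial transfer functions of fixed degree $T\ge2$. For large $p$ and $L$, we construct tasks that follow the model exactly and gain almost nothing from it. If $n\le p$, no method reduces the risk of independent ridge regression by more than a fraction $O(1/p+\exp(-cL^{1/(T-1)}))$, even if there is no noise and the transfer functions are known. With $p+1$ noiseless observations, every exact fit of the model recovers all but $pL(T-1)$ tasks. For $T=2$ and $L=p$, this one observation lowers the number of tasks needed to detect the sharing from $e^{\Omega(p)}$ to at most $p^2+p+1$. For Gaussian noise of variance $\sigma^2$ and $p<n\le(T-\eta)p$ with $\eta>0$ fixed, we locate the transition at $\sqrt p/\sigma=(\Theta(L))^{p/(n-p)}$, where the recovery side assumes a mild bound on the weights. The recovery results are statistical and do not provide efficient algorithms.

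**Index Terms:** Additive models, multi-task learning, dictionary learning, lower bounds, spherical designs.

## I. Introduction

Additive models express a response as a sum of univariate *transfer functions*, one per covariate. With $p$ covariates and $T$ basis functions for each, a model has $pT$ parameters, and a task with far fewer observations cannot be fitted accurately on its own.

Fawzi, Sinn and Frossard [1] proposed to let many tasks draw their transfer functions from a common corpus, with $L$ candidates per covariate. A task is then specified by $p$ choices and $p$ non-negative weights. They proved a coherence condition under which a greedy algorithm, BC-OMP, identifies these choices. They also found experimentally that sharing outperforms independent additive models (IAM) when data are scarce. This raises the question of how scarce the data may become before *every* algorithm loses the advantage.

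We answer this question in the worst case over corpora, for independent uniform covariates and polynomial transfer functions. Our main result is a lower bound. We construct a corpus for which, below an explicit threshold on $n$, independent ridge regression is nearly optimal. When $L$ is at least a suitable power of $\log p$, the data are also nearly indistinguishable from those of tasks that share nothing. Above the threshold, least squares over the shared model recovers most tasks without knowing the corpus. The two bounds differ by one observation in the noiseless case, and by a constant factor in $L$ in the noisy case. We also show that the exponent in our bound on the number of tasks has the optimal order in $L$, for independent sub-Gaussian weights and a wide range of $L$.

Several other limits of multi-task learning are known. The work in [2] shows that a learner cannot always adapt to unknown relations between tasks, and [3] gives minimax rates for a shared subspace. Our risk bound holds even when the relation between the tasks is known. The authors of [4] show that many small tasks can compensate for a lack of large ones in mixed linear regression. Exponential lower bounds for Gaussian mixtures were obtained in [5] from nearly identical mixtures with full-dimensional components. In our setting there may be no noise, and the smoothing that hides one covariate has to come from the others, which are themselves confined to finitely many lines.

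Sec. II fixes the model and Sec. III describes the corpus. Sec. IV states the lower bound, Sec. V gives the matching recovery conditions, and Sec. VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The Fourier transform of a measure $\mu$ is $\hat\mu(u)=\int e^{\mathrm i\langle u,z\rangle}d\mu(z)$. The standard Gaussian measure on $\mathbb R^T$ is $\gamma$. Positive constants $c,C$ may change from line to line. They depend only on $T$ and on the parameter $\eta$, $\delta$ or $B$ fixed in the theorem at hand. Throughout, $T\ge2$ and
$$K=L^{1/(T-1)}.$$

### B. Shared model review

Let $s:[-1,1]\to\mathbb R^T$ list the Legendre polynomials of degrees $1,\dots,T$, normalized so that $\mathbb E\,s(x)=0$ and $\mathbb E\,s(x)s(x)^\top=I$ for uniform $x$. A transfer function is $\langle v,s(\cdot)\rangle$ with $v\in\mathbb R^T$. For $T\le3$, these functions belong to every cubic spline space.

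A *task* is a vector $\beta=(\beta_1,\dots,\beta_p)\in\mathbb R^{pT}$. Its covariates $x_{ij}$, for $i\in[n]$ and $j\in[p]$, are independent and uniform on $[-1,1]$. Its responses are
$$y=S\beta+\sigma e,\qquad S=[S_1|\cdots|S_p],\qquad e\sim\mathcal N(0,I_n),$$
where $S_j$ has rows $s(x_{ij})^\top$. There are $N$ tasks, indexed by a superscript $(m)$, each with its own independent covariates and noise. We measure the signal-to-noise ratio by
$$\rho=\sqrt p/\sigma\in(0,\infty].$$

A *corpus* is a family of unit vectors $v_{jl}\in\mathbb R^T$, for $j\in[p]$ and $l\in[L]$. A task is *built from* the corpus if
$$\beta_j=\lambda_jv_{jl_j},\qquad \lambda_j\ge0,\quad l_j\in[L],\qquad\text{for all }j\in[p].$$
This is the model of [1], with zero intercept.

The excess prediction error of an estimate $\hat\beta$ at a new point equals $|\hat\beta-\beta|^2$. The IAM baseline is ridge regression on each task separately:
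$$\hat\beta_{\rm IAM}=S^\top(SS^\top+\sigma^2I)^\dagger y.$$

## III. A corpus that mimics unrelated tasks

A finite subset of the unit sphere is a *$t$-design* if every polynomial of degree at most $t$ has the same average over the set as over the sphere. We use the following result of Bondarenko, Radchenko and Viazovska. For $T=2$, a regular polygon has the stated properties.

**Theorem 1 ([6]).** *For every $L\ge C$, the unit sphere of $\mathbb R^T$ contains a $t$-design $v_1,\dots,v_L$ with $t\ge cK$ and $|v_l-v_{l'}|\ge c/K$ for all $l\ne l'$.*

We use this design as the set of candidates for every covariate.

**Definition 1.** Let $\nu$ be the law of $\lambda v_l$, where $l$ is uniform on $[L]$ and $\lambda$ is an independent chi variable with $T$ degrees of freedom. *Shared tasks* are independent draws from $\nu^{\otimes p}$. *Unshared tasks* are independent draws from $\gamma^{\otimes p}$.

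Shared tasks are built from the corpus, and lie in a set of dimension $p$. Unshared tasks fill $\mathbb R^{pT}$, and almost surely no two of them have a transfer function in common, even up to scaling. Since $\lambda$ has the law of the length of a standard Gaussian vector, $\nu$ and $\gamma$ have the same moments up to order $t$.

## IV. Lower bound for all learning algorithms

Let $R_{\rm IAM}=\mathbb E|\hat\beta_{\rm IAM}-\beta|^2$ for a shared task. The estimate lies in the row space of $S$, and $\beta$ has identity covariance. Hence
$$R_{\rm IAM}\ge pT-n.$$

**Theorem 2 (Lower bound).** *Fix $T\ge2$ and $\eta\in(0,1)$. There are $c,C>0$ with the following property. Let $p,L\ge C$ and $n\le(T-\eta)p$, and assume that*
$$n\le p\ \text{ and }\ \sigma\ge0,\qquad\text{or}\qquad n>p\ \text{ and }\ \rho\le(cL)^{p/(n-p)}.\tag{1}$$
*Put $\varepsilon=e^{-cK}$. Then the following hold for every $N$.*

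*(a) Every estimator based on $N$ shared tasks, even one that knows the corpus and the law $\nu$, satisfies*
$$\mathbb E|\hat\beta^{(m)}-\beta^{(m)}|^2\ge R_{\rm IAM}-C(1+p\varepsilon)\qquad\text{for each }m.$$

*(b) The total variation distance between the data of $N$ shared tasks and the data of $N$ unshared tasks is at most $CN(p\varepsilon+e^{-cp})$.*

Since $R_{\rm IAM}\ge\eta p$, part (a) limits the relative gain over IAM to $C(1/p+\varepsilon)$. When $K\ge C\log p$, part (b) shows that $\exp(c\min\{K,p\})$ tasks are needed to notice any sharing. For $T=2$, the theorem applies to every rotation of the polygon. Comparing two rotations that differ by $\pi/(2L)$ shows that equally many tasks are needed to locate the transfer functions within distance $1/(2L)$.

The recovery condition of [1] reads
$$\mu_{intra}+2(p-1)\mu_{inter}<1,\tag{2}$$
where the two coherences are the largest absolute correlations between candidates of the same covariate and of different covariates. For $T=2$ and odd $L$, the population correlations of our corpus give $\mu_{intra}=\cos(\pi/L)$ and $\mu_{inter}=0$, which satisfy (2). The obstruction therefore comes from the sample size. Sample correlations across covariates are typically of order $n^{-1/2}$, so (2) itself calls for $n$ of order at least $p^2$. Theorem 2 shows how far this requirement can be reduced at best, and the next section shows that the limit is attained.

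## V. Matching recovery conditions

### A. Noiseless observations

**Theorem 3 (Exact recovery).** *Let $\sigma=0$ and $n>p$, and fix any $\beta^{(1)},\dots,\beta^{(N)}\in\mathbb R^{pT}$. Almost surely, the following holds for every corpus and all $\hat\beta^{(1)},\dots,\hat\beta^{(N)}$ built from it. At most $pL(T-1)/(n-p)$ indices $m$ satisfy both $S^{(m)}\hat\beta^{(m)}=y^{(m)}$ and $\hat\beta^{(m)}\ne\beta^{(m)}$.*

Take $n=p+1$. Shared tasks admit an exact fit, and every exact fit recovers all but $pL(T-1)$ of them. Almost surely, at most $L$ unshared tasks can be built from one corpus, so $pL(T-1)+L+1$ unshared tasks admit no exact fit. The following table summarizes the case $T=2$, $L=p$, $\sigma=0$.

| | $n=p$ | $n=p+1$ |
|---|---|---|
| Prediction error on shared tasks | at least $p-C$ in expectation, for every $N$ | zero on all but $p^2$ tasks |
| Tasks needed to detect sharing | at least $e^{cp}$ | at most $p^2+p+1$ |

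### B. Noisy observations

Call $\beta$ *balanced* if $|\beta|^2\le2pT$ and $\max_j|\beta_j|\le p^{1/4}$. By chi-square tail bounds, a shared task is balanced with probability at least $1-Ce^{-c\sqrt p}$.

**Theorem 4 (Stable recovery).** *Fix $T\ge2$ and $\delta\in(0,1)$. There is $C_0$ with the following property. Let $p\ge C_0$ and $p<n\le pT$, and assume that*
$$\rho\ge\rho_0:=(C_0L)^{p/(n-p)},\qquad N\ge C_0L\log\rho_0.\tag{3}$$
*Fix $N$ balanced tasks built from any one corpus. Let $(\hat\beta^{(m)})$ minimize $\sum_m|y^{(m)}-S^{(m)}\hat\beta^{(m)}|^2$ over all corpora and all balanced tasks built from them. With probability at least $1-(N+2)e^{-p}$,*
$$\frac1N\sum_m|\hat\beta^{(m)}-\beta^{(m)}|^2\le\delta p.$$

Conditions (1) and (3) differ only in the constant that multiplies $L$. Up to this constant, and within the range $n\le(T-\eta)p$, the worst-case threshold is
$$n=p\left(1+\frac{\log L}{\log\rho}\right).$$

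### C. Number of tasks below the threshold

**Theorem 5 (Optimal exponent).** *Fix $T\ge2$ and $B>0$. Consider any corpus, and any law of tasks built from it whose weights are independent and satisfy $\mathbb E\exp(\lambda_j^2/B)\le2$. If $n\ge p\ge CK$ and $\sigma^2\le p$, then $e^{CK}$ independent tasks suffice to distinguish this law from that of unshared tasks, with error probabilities at most $1/4$. The test depends on the corpus.*

Thus, for $n=p$ and $C\log p\le K\le p/C$, no example with such weights improves the exponent in Theorem 2(b) by more than a constant factor.

We end with the work closest to these theorems. For a known product prior, Wu and Verdú [7] identified the information dimension as the first-order threshold for reconstruction, which suggests the location $n\approx p$. The replica formula [8], [9] gives the limiting risk for Gaussian designs with a fixed scalar prior and a fixed noise level. Reeves, Xu and Zadik [10] proved an all-or-nothing transition for sparse binary regression by a second-moment comparison with a null model, an idea that we also use. The form of (1) recalls channel resolvability [11]. These results do not give a window of one observation for additive designs, or the exponentially small distance needed to treat exponentially many tasks. To our knowledge, Theorem 2 is the first bound of this kind.

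Theorems 3–5 use more standard methods. Theorem 3 is a dimension count, in the spirit of blind compressed sensing [12] and of the result that $r+1$ entries per column identify a union of generic $r$-dimensional subspaces [13]. Theorem 5 combines vanishing polynomials [14] with split-sample moment estimates, as in [4].

## VI. Conclusion

We have located the worst-case sample size at which sharing transfer functions starts to help. Without noise, the transition occurs between $p$ and $p+1$ observations per task. The analysis assumes independent uniform covariates and a fixed polynomial basis. The lower bound needs $L$ to be large in terms of $T$, so it does not contradict the gains observed in [1] with very few candidates. It remains open whether the threshold can be reached in polynomial time, and how it changes for splines with interior knots.

## Appendix

### A. Three lemmas

Let $\phi(z)=\mathbb E\,e^{\mathrm i\langle z,s(x)\rangle}$. The van der Corput estimate for polynomial phases of degree at most $T$ gives $|\phi(z)|\le C|z|^{-1/T}$ [15, Prop. 2.1]. Also $|\phi(z)|<1$ for $z\ne0$, and $|\phi(z)|=1-|z|^2/2+o(|z|^2)$ near zero. By compactness these facts combine into
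$$|\phi(z)|\le(1+c|z|^2)^{-1/(2T)}\qquad\text{for all }z\in\mathbb R^T.\tag{4}$$

For $\tau>0$, let $\nu_\tau$ and $\gamma_\tau$ be the convolutions of $\nu$ and $\gamma$ with $\mathcal N(0,\tau^2I)$.

**Lemma 1.** *The measure $\nu$ has the following properties.*

*(i) $\|d\nu_\tau/d\gamma_\tau-1\|_{L^2(\gamma_\tau)}\le Ce^{-cK}$, with constants that also depend on $\tau$.*

*(ii) Every ball of radius $r$ has $\nu$-mass at most $C(r^T+r/L)$.*

*(iii) $\Delta:=\sup_u|\hat\nu(u)-\hat\gamma(u)|\le CK^{-1/8}$.*

*Proof.* (i) Rescale by $a=(1+\tau^2)^{-1/2}$, which maps $\gamma_\tau$ to $\gamma$. By Mehler's formula, the density becomes $\sum_{k\in\mathbb N^T}a^{\|k\|_1}(\int h_k\,d\nu)\,h_k$, where the $h_k$ are the orthonormal Hermite polynomials. The integrals vanish for $1\le\|k\|_1\le t$. Cramér's inequality $|h_k(z)|\le Ce^{|z|^2/4}$ [16, 22.14.17] bounds all the others by $C\,\mathbb Ee^{\lambda^2/4}\le C$. The squared norm is thus at most $C\sum_{\|k\|_1>t}a^{2\|k\|_1}\le Ce^{-ct}$.

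(ii) Let $b$ be the center. If $|b|\le2r$, the mass is at most $\Pr(\lambda\le3r)\le Cr^T$. Otherwise, $|\lambda v_l-b|\le r$ implies $|v_l-b/|b||\le2r/|b|$ and $|\lambda-|b||\le r$. By separation, the first condition holds for at most $C(1+L(r/|b|)^{T-1})$ indices. The second has probability at most $Cr\min\{1,|b|^{T-1}\}$. Multiplying these bounds and dividing by $L$ proves the claim.

(iii) Part (i) with $\tau=1$ gives $|\hat\nu(u)-\hat\gamma(u)|\le Ce^{|u|^2/2-cK}$, which suffices for $|u|\le K^{1/4}$. Let $|u|>K^{1/4}$. By separation, the fraction of indices with $|\langle v_l,u\rangle|\le K^{-1/8}|u|$ is at most $CK^{-1/8}$. The density of $\lambda$ has bounded variation, so $|\mathbb Ee^{\mathrm i\omega\lambda}|\le C/|\omega|$. Applying this to the other indices gives $|\hat\nu(u)|\le CK^{-1/8}$. Finally, $\hat\gamma(u)\le e^{-\sqrt K/2}$. ∎

For the next two lemmas, assume $p\ge C$ and $p\le n\le(T-\eta)p$. Split $[n]$ into $M=2T(T+1)$ groups of nearly equal sizes $n_a$, so that $\theta_a:=n_a/n\in[1/(2M),2/M]$. For $\xi\in\mathbb R^n$, let $R_a$ be the norm of its restriction to group $a$, and define
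$$W_\kappa(\xi)=\prod_{a=1}^M\left[(1+R_a)^{-T}+\kappa(1+R_a)^{-1}\right]^{\theta_a}.$$
We will integrate in polar coordinates within each group. The unit sphere of $\mathbb R^{n_a}$ has area at most $C^pp^{-n_a/2}$.

The next lemma adapts Kaufman's energy argument for projections of measures [17].

**Lemma 2.** *Let $\kappa\in[0,1]$, and let $\mu$ be a probability measure on $\mathbb R^T$ that gives mass at most $C(r^T+\kappa r)$ to every ball of radius $r$. Then, for all $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^T$,*
$$\mathbb E|\hat\mu(S_j^\top\xi+\zeta)|^2\le CW_\kappa(\xi).$$

*Proof.* Let $b,b'$ be independent with law $\mu$, and put $Z=|b-b'|$. By Fubini's theorem and (4), the left side is at most
$$\mathbb E\prod_{i=1}^n|\phi(\xi_i(b-b'))|\le\mathbb E\prod_a(1+cR_a^2Z^2)^{-1/(2T)}\le\prod_a\left[\mathbb E(1+cR_a^2Z^2)^{-(T+1)/2}\right]^{\theta_a}.$$
The last step is Hölder's inequality, together with $1/(T\theta_a)\ge T+1$. For $R\ge1$,
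$$\mathbb E(1+cR^2Z^2)^{-(T+1)/2}\le C\sum_{k\ge0}2^{-k(T+1)}\Pr(Z\le2^k/R)\le C(R^{-T}+\kappa/R).$$
For $R<1$, the expectation is at most one. ∎

Put $\alpha=\eta/(2T)$, and let $A_J=\sum_{j\notin J}S_jS_j^\top$ for $J\subseteq[p]$.

**Lemma 3.** *Each of the following events has probability at least $1-e^{-p}$.*

*(i) $\|S\|\le C\sqrt p$. This part only requires $n\le pT$.*

*(ii) $A_J\succeq cpI$ for all $J$ with $|J|\le\alpha p$.*

*Proof.* (i) For unit vectors $\xi$ and $z$, Hoeffding's inequality gives $\Pr(|\xi^\top Sz|>r)\le2e^{-cr^2}$. A union bound over $1/4$-nets of the two spheres proves the claim.

(ii) Fix $J$, and put $p'=p-|J|$ and $q=\eta p/(8M)$. Then $\theta_a(Tp'-n)\ge2q$. We have $e^{-\xi^\top A_J\xi}=\prod_{j\notin J}|\hat\gamma(S_j^\top\xi)|^2$ and $|\xi|\le\prod_a(1+R_a)$. Independence and Lemma 2 with $\kappa=0$ give
$$\mathbb E\int|\xi|^qe^{-\xi^\top A_J\xi}d\xi\le C^pp^{-n/2}\prod_a\int_0^\infty(1+R)^{-q-1}dR\le C^pp^{-n/2}.$$
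In particular, $A_J$ is almost surely invertible. With $G\sim\mathcal N(0,I_n)$, the integral on the left equals
$$\pi^{n/2}(\det A_J)^{-1/2}\,\mathbb E_G|(2A_J)^{-1/2}G|^q.$$
Now $\det A_J\le(\operatorname{tr}A_J/n)^n\le(Cp)^n$ and $\mathbb E|G_1|^q\ge(cq)^{q/2}$. Keeping only the coordinate of $G$ along the lowest eigenvector, we see that the integral is at least $C^{-p}p^{-n/2}(p/\lambda_{\min}(A_J))^{q/2}$.

Hence $\mathbb E(p/\lambda_{\min}(A_J))^{q/2}\le C^p$. For small enough $c$, Markov's inequality gives $\Pr(\lambda_{\min}(A_J)<cp)\le e^{-2p}$. There are at most $2^p$ sets $J$. ∎

### B. Comparison of shared and unshared tasks

We add an auxiliary observation $w=\beta+g$, where $g\sim\mathcal N(0,I_{pT})$ is independent of everything else. Let $P$ and $Q$ be the laws of $(S,y,w)$ for one shared and one unshared task. Note that $S$ determines the covariates.

**Proposition 1.** *Under the assumptions of Theorem 2, every measurable function $\psi$ with values in $[0,1]$ satisfies*
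$$|\mathbb E_P\psi-\mathbb E_Q\psi|\le(e^{p\varepsilon}-1)\sqrt{\mathbb E_Q\psi}+Ce^{-cp}.\tag{5}$$

*Proof.* Inequality (5) is preserved when the same Markov kernel is applied to $P$ and $Q$, so we may delete observations or add noise. Let $c_0<1$ be the constant in (1), to be chosen below, and take $L\ge1/c_0$. It suffices to treat two cases:

- **Case I:** $n>p$ and $\rho=(c_0L)^{p/(n-p)}$.
- **Case II:** $n=p$ and $\sigma=0$.

In Steps 1–3 we use $\sigma=e^{-p}$ in Case II, and Step 4 removes this noise. Thus $0<\sigma\le\sqrt p$ in both cases.

Let $\mathcal E$ be the intersection of the events of Lemma 3. Its complement contributes at most $2e^{-p}$ to (5). Expand
$$\nu^{\otimes p}=\sum_{J\subseteq[p]}(\nu-\gamma)^{\otimes J}\otimes\gamma^{\otimes J^c}.$$
For fixed $S$, let $P_J$ be the image of the term $J$ under the channel $\beta\mapsto(y,w)$. The conditional laws of $(y,w)$ under $P$ and $Q$ are $\sum_JP_J$ and $P_\emptyset$, respectively.

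*Step 1: small sets.* Let $0<|J|\le\alpha p$, and assume $\mathcal E$. Treating the Gaussian blocks outside $J$ as noise, write
$$(y/\sqrt p,\,w)=H\beta_J+Z,$$
where $\|H\|\le C$ and $Z$ is an independent centered Gaussian vector. The variance of $\langle(\xi,\zeta),Z\rangle$ is at least
$$|S_{J^c}^\top\xi/\sqrt p+\zeta_{J^c}|^2+|\zeta|^2\ge\max\left\{\frac{\xi^\top A_J\xi}{2p},\,|\zeta|^2\right\}\ge c(|\xi|^2+|\zeta|^2).$$
Therefore $\operatorname{Cov}Z\succeq\tau^2HH^\top$ for some $\tau=\tau(T,\eta)>0$. We can then write $Z=\tau HG+Z'$ in law, with $G$ standard Gaussian and $Z'$ independent of $G$.

It follows that $P_J$ and $P_\emptyset$ are the images of $(\nu_\tau-\gamma_\tau)^{\otimes J}$ and $\gamma_\tau^{\otimes J}$ under one Markov kernel. The density $dP_J/dP_\emptyset$ is thus a conditional expectation of $\prod_{j\in J}(d\nu_\tau/d\gamma_\tau-1)$. For $L\ge C$, Lemma 1(i) gives
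$$\|dP_J/dP_\emptyset\|_{L^2(P_\emptyset)}\le\varepsilon^{|J|}.$$
These bounds sum to at most $(1+\varepsilon)^p-1\le e^{p\varepsilon}-1$. By Cauchy–Schwarz and $\psi^2\le\psi$, the small sets contribute at most the first term of (5).

*Step 2: an $L^2$ bound for large sets.* Let $|J|>\alpha p$. The Fourier transform of $P_J$ at $(\xi,\zeta)$ is
$$e^{-(\sigma^2|\xi|^2+|\zeta|^2)/2}\prod_{j\in J}(\hat\nu-\hat\gamma)(S_j^\top\xi+\zeta_j)\prod_{j\notin J}\hat\gamma(S_j^\top\xi+\zeta_j).$$
The $p$ factors are independent. By Lemmas 1(ii) and 2, each has mean square at most $CW_{1/L}(\xi)$. Those in $J$ are also bounded by $\Delta\le1$, and the others by one. Let $\|P_J\|_2$ be the $L^2$ norm of the Lebesgue density. Plancherel's theorem and integration in $\zeta$ give
$$\mathbb E\|P_J\|_2^2\le C^p\mathcal I,\qquad \mathcal I=\int_{\mathbb R^n}\min\{\Delta^{2\alpha p},W_{1/L}(\xi)^p\}\,e^{-\sigma^2|\xi|^2}d\xi.$$

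The function $W_{1/L}(\xi)^pe^{-\sigma^2|\xi|^2}$ is a product over the groups. Let $\mathcal I_a(r)$ be $p^{n_a/2}$ times the integral of its $a$th factor over $R_a>r$. For $r\ge1$ and $q_a=\theta_a(n-p)$,
$$\mathcal I_a(r)\le C^p\left(\int_r^\infty R^{-\theta_a\eta p-1}dR+L^{-\theta_ap}\int_1^\infty R^{q_a-1}e^{-\sigma^2R^2}dR\right).$$
In Case I we have $1/(2M)\le q_a\le Tp$, so the last integral is at most
$$\tfrac12\Gamma(q_a/2)\sigma^{-q_a}\le C^p\rho^{q_a}=C^p(c_0L)^{\theta_ap}.$$
In Case II it is at most $p+1$, which obeys the same final bound. Therefore
$$\mathcal I_a(r)\le C^p\max\{r^{-\eta},c_0\}^{p/(2M)}\quad(r\ge1),\qquad \mathcal I_a(0)\le C^p.$$

Use the bound $\Delta^{2\alpha p}$ where all $R_a\le r$, and the product bound elsewhere. This yields
$$p^{n/2}\mathcal I\le C^p\left(r^{Tp}\Delta^{2\alpha p}+\max\{r^{-\eta},c_0\}^{p/(2M)}\right),$$
where $C$ does not depend on $r$, $c_0$ or $L$. Given any constant $C_1$, we can choose $r$ large and $c_0$ small, and then $L$ large using Lemma 1(iii), so that
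$$p^{n/2}\,\mathbb E\|P_J\|_2^2\le C_1^{-p}.\tag{6}$$

*Step 3: from $L^2$ to total variation.* The set $\Omega=\{|y|\le Cp,\ |w|\le C\sqrt p\}$ has volume at most $C^pp^{n/2}$. The measure $P_J$ is a signed sum of $2^{|J|}$ probability measures. Under each of them, $|\beta|^2$ is chi-square with $pT$ degrees of freedom. On $\mathcal E$, each of them therefore gives mass at most $e^{-3p}$ to the complement of $\Omega$, if the constant in $\Omega$ is large.

By Cauchy–Schwarz on $\Omega$, and (6) with $C_1$ large,
$$\mathbb E[\mathbf 1_{\mathcal E}\|P_J\|_1]\le2^pe^{-3p}+(C/C_1)^{p/2}\le2^{p+1}e^{-3p}.$$
The sum over all large sets is at most $2e^{-p}$. This proves (5) in Case I, and in Case II with $\sigma=e^{-p}$.

*Step 4: removing the noise.* Let $n=p$ and $\sigma=e^{-p}$. Under either law, condition on $S$ and on the directions $u_j=\beta_j/|\beta_j|$. The lengths $\lambda_j$ remain independent chi variables. Let $D=[S_1u_1|\cdots|S_pu_p]$, and let $d_j$ be the distance from its $j$th column to the span of the others.

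Choose a unit vector $\xi$ orthogonal to the other columns, as a function of those columns. Then $d_j\ge|\langle\xi,S_ju_j\rangle|$. By (4), the characteristic function of this inner product, over the randomness of $S_j$, has modulus at most $(1+c\omega^2)^{-1/(2T)}$. Esseen's inequality [18] states that
$$\Pr(|Y|\le r)\le Cr\int_{|\omega|\le1/r}|\mathbb Ee^{\mathrm i\omega Y}|\,d\omega.$$
It gives $\Pr(d_j\le r)\le Cr^{1/T}$. Hence all $d_j$ exceed $e^{-p/2}$, except with probability $Cpe^{-p/(2T)}$.

On this event, put $h=\sigma D^{-1}e$. The rows of $D^{-1}$ have norms $1/d_j$, so $\|h\|_1$ has conditional mean at most $p^{3/2}e^{-p/2}$. The noisy observations are
$$y=D(\lambda+h),\qquad w_j=(\lambda_j+h_j)u_j+(g_j-h_ju_j).$$
They are obtained from the noiseless ones by translating $\lambda_j$ by $h_j$ and $g_j$ by $-h_ju_j$. The vector $h$ is independent of $(\lambda,g)$, and the chi and Gaussian densities have bounded variation. These translations therefore cost at most $C\|h\|_1$ in total variation.

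Removing the noise thus changes each of $P$ and $Q$ by at most $Ce^{-p/(4T)}$. The additional error in (5) is at most $Ce^{p\varepsilon-p/(8T)}$. This is at most $Ce^{-cp}$ once $L$ is large enough that $\varepsilon\le1/(16T)$. ∎

### C. Proof of Theorem 2

By (5), the total variation distance for one task is at most $2p\varepsilon+Ce^{-cp}$. Part (b) follows by subadditivity over independent tasks.

For part (a), the other tasks are independent of the task considered. After conditioning on them and on any internal randomness, we may assume that $\hat\beta$ is a function of $(S,y)$ with finite risk. Write $\hat\beta=\hat\beta_{\rm IAM}+bu$, where the scalar $b$ and the unit vector $u$ depend on $(S,y)$. Put $X=\langle u,w-\hat\beta_{\rm IAM}\rangle$. Then
$$|w-\hat\beta_{\rm IAM}|^2-|w-\hat\beta|^2=2bX-b^2\le X^2.$$
Since $g$ is centered and independent of $(S,y,\beta)$, taking expectations gives
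$$R_{\rm IAM}-\mathbb E|\hat\beta-\beta|^2\le\mathbb E_PX^2.$$

Under $Q$, the estimate $\hat\beta_{\rm IAM}$ is the posterior mean. Given $(S,y)$, the variable $X$ is then centered Gaussian with variance at most $2$. Thus $Q(X^2>r)\le e^{-r/4}$, and (5) yields
$$P(X^2>r)\le e^{p\varepsilon-r/8}+Ce^{-cp}.$$
Also $|\hat\beta_{\rm IAM}|\le|\beta|+|e|$, so $\mathbb E_PX^4\le Cp^2$. Integrate the displayed tail bound, capped at one, up to $r=p^3$, and use Markov's inequality beyond. This gives
$$\mathbb E_PX^2\le8p\varepsilon+8+Cp^3e^{-cp}+C/p\le C(1+p\varepsilon).\qquad∎$$

### D. Proof of Theorem 3

Fix $k>pL(T-1)/(n-p)$ tasks, and the indices $l_j$ used to fit them. Consider all choices of a corpus, of weights and of covariates such that, for each of these tasks, $z=\hat\beta-\beta$ satisfies $z\ne0$ and $Sz=0$. This set is semialgebraic.

The corpus and the weights range over a set of dimension $pL(T-1)+kp$. For fixed $z\ne0$, the polynomial $\sum_j\langle z_j,s(x_j)\rangle$ is nonzero, so each of the $kn$ covariate vectors lies in a set of dimension at most $p-1$. By the fiber dimension theorem for semialgebraic sets, the total dimension is at most
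$$pL(T-1)+kp+kn(p-1)<knp.$$
Projection does not increase dimension, so the corresponding covariates form a null set in $[-1,1]^{knp}$. There are finitely many choices of tasks and indices. ∎

### E. Proof of Theorem 4

In this proof, $C$ does not depend on $C_0$. Put $\sigma_0=\sqrt p/\rho_0\ge\sigma$, $\delta'=\delta/(24T)$ and $z^{(m)}=\hat\beta^{(m)}-\beta^{(m)}$.

Except with probability $(N+1)e^{-p}$, we have $\|S^{(m)}\|\le C\sqrt p$ for all $m$, and $\sum_m|e^{(m)}|^2\le9nN$. Optimality of the fit then gives $\sum_m|S^{(m)}z^{(m)}|^2\le36\sigma_0^2nN$. Hence all but $\delta'N$ tasks satisfy
$$|Sz|^2\le36\sigma_0^2n/\delta'.\tag{7}$$
Call a task *misleading* if it satisfies (7) and $|z|^2\ge\delta p/3$. Every task has $|z|^2\le8pT$. If fewer than $k=\lceil\delta'N\rceil$ tasks are misleading, the average error is therefore at most $\delta p/3+16\delta'pT=\delta p$.

Round the fitted corpus to a $(1/\rho_0)$-net of the sphere, and round the weights down to multiples of $1/\rho_0$. There are at most $(3\rho_0)^{TpL}$ rounded corpora. By a volume bound, each gives at most $L^p(C\rho_0)^p$ rounded balanced tasks. Rounding moves a task by at most $C\sigma_0$. Since $\rho_0\ge C_0^{1/(T-1)}$ is large, the rounded error $\tilde z$ of a misleading task satisfies
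$$|\tilde z|^2\ge\delta p/4,\qquad\max_j|\tilde z_j|^2\le4\sqrt p,\qquad|S\tilde z|\le C\sigma_0\sqrt n.\tag{8}$$

Fix $\tilde z$ with the first two properties. The entries of $S\tilde z$ are independent. By (4), their characteristic function has modulus at most
$$\prod_j(1+c\omega^2|\tilde z_j|^2)^{-1/(2T)}\le(1+4c\sqrt p\,\omega^2)^{-|\tilde z|^2/(8T\sqrt p)}\le\left(1+\frac{c|\tilde z|^2\omega^2}{2T}\right)^{-1}.$$
The first step uses concavity of the logarithm. The second is Bernoulli's inequality, which applies because $|\tilde z|^2\ge8T\sqrt p$ for $p\ge C_0$. By Fourier inversion, each entry has density at most $C/\sqrt p$. The third property in (8) thus has probability at most $(C\sigma_0/\sqrt p)^n=(C/\rho_0)^n$.

The tasks have independent covariates. The probability that some rounded fit satisfies (8) for $k$ tasks is therefore at most
$$(3\rho_0)^{TpL}\,2^N\left[L^p(C\rho_0)^p(C/\rho_0)^n\right]^k\le(3\rho_0)^{TpL}\,2^N(C/C_0)^{pk}.$$
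For $C_0$ large, the first two factors on the right are each at most $e^{pk}$, and the last is at most $e^{-3pk}$. The product is at most $e^{-p}$. ∎

### F. Proof of Theorem 5

For some $k\le CK$, the homogeneous polynomials of degree $k$ on $\mathbb R^T$ form a space of dimension greater than $L$. Hence one of them, $F(z)=\langle A,z^{\otimes k}\rangle$ with $A$ a symmetric tensor, vanishes at $v_{11},\dots,v_{1L}$ and satisfies $\int F^2d\gamma=1$. Its Hermite component of degree $k$ has squared norm $k!\,|A|^2$, so $|A|^2\le1/k!$.

Since $p\ge CK$, we may assume $2k\le p$. Take $2k$ disjoint groups of at least $p/(4k)$ observations of one task, and let $b_a$ be the average of $y_is(x_{i1})$ over group $a$. Given $\beta$, these vectors are independent with mean $\beta_1$, and
$$\mathbb E[\,|b_a|^2\mid\beta\,]\le V:=|\beta_1|^2+Ck(1+|\beta|^2/p).$$
The statistic
$$U=\langle A,b_1\otimes\cdots\otimes b_k\rangle\,\langle A,b_{k+1}\otimes\cdots\otimes b_{2k}\rangle$$
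has conditional mean $F(\beta_1)^2$. Its mean is therefore $0$ under the given law and $1$ for unshared tasks. Moreover, $\mathbb EU^2\le(k!)^{-2}\,\mathbb EV^{2k}$.

After enlarging $B$, both laws have independent lengths $|\beta_j|$ with $\mathbb Ee^{|\beta_j|^2/B}\le2$. Hence $\mathbb E|\beta_1|^{4k}\le2B^{2k}(2k)!$. Jensen's inequality also gives
$$\mathbb E\left(\frac{|\beta|^2}{Bp}\right)^{2k}\le\mathbb E\,e^{2k|\beta|^2/(Bp)}\le2^{2k}.$$
Thus $\mathbb EV^{2k}\le(Ck)^{2k}$, and $\mathbb EU^2\le C^k$ under both laws. Compare the average of $U$ over $\lceil16C^k\rceil$ tasks with $1/2$. By Chebyshev's inequality, both error probabilities are at most $1/4$. ∎
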